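\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage{braket}

\def\II{\mathbb I}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{Lmm}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Crl}{Corollary}

\begin{document}

\title{Phase error correction from pairwise overlaps:\\
An elementary proof of the coding theorem for linear universal$_2$ hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of Tsurumaru's coding theorem, which connects the two standard approaches to the security of quantum key distribution.
The theorem considers a random linear universal$_2$ hash function with $m$ output bits, and a user who holds the purifying system of a classical-quantum state.
It states that the associated code corrects phase errors with average failure probability at most $2^{m-H_{\min}}$.
Earlier proofs pass through Uhlmann's theorem or entropy duality, and then through inequalities between quantum R\'enyi entropies.
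We instead take an explicit decoder due to Holevo, and observe that the overlaps governing its error are the Fourier coefficients of the error in a guess made by the eavesdropper.
The proof is self-contained and needs only the spectral theorem, the Cauchy-Schwarz inequality and the scalar Jensen inequality.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A quantum key distribution (QKD) protocol ends with privacy amplification (PA), in which Alice hashes a partially secret $n$-bit string to an $m$-bit key.
The secrecy of this key against the eavesdropper Eve is usually established in one of two ways:
\begin{itemize}
\item By phase error correction (PEC) \cite{Mayers,SP00,Koashi}:
One shows that Alice could have brought her qubits to a fixed state of the conjugate basis without changing the key.
\item By the leftover hashing lemma (LHL) \cite{RennerPhD}:
One shows that the string has a large min-entropy $H_{\min}$ conditioned on Eve's system.
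\end{itemize}
Tsurumaru \cite{T20} showed how to translate between them.
His main theorem is a coding theorem: if the hash function is linear and universal$_2$, and Alice may measure the purifying system, then PEC fails with average probability at most $2^{m-H_{\min}}$.

The purpose of this paper is to prove this theorem by elementary means.
Once Alice knows the syndrome, she has to distinguish states $\tau_x$ of her ancilla, where $x$ runs over a coset of a linear code.
With Holevo's decoder \cite{Holevo}, her success is controlled by the sum of the overlaps $\Tr\sqrt{\tau_x}\sqrt{\tau_y}$ over the coset.
We compute this sum exactly.
It is the size of the code times the probability that one particular measurement of Eve's guesses the key.
The problem is then classical, and the definition of universal$_2$ hashing finishes the proof.

We add two remarks on earlier work.

The first concerns the existing proofs.
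The proof in ref.~\cite{T20} builds a decoding unitary from CNOT gates and Uhlmann's theorem, converts it to a measurement, and thereby bounds the failure probability by a fidelity on Eve's side.
It then estimates this fidelity by a collision calculation and two imported results, namely the monotonicity of the sandwiched R\'enyi entropies in their order and an inequality of ref.~\cite{TBH14}.
The simplest version known to us is in the sequel \cite{T22}.
It replaces the first half by an exact duality between decoding and PA, which goes back to Renes \cite{Renes18}, and still needs R\'enyi entropy estimates for the second half.
Ref.~\cite{Renes22} likewise obtains coding bounds from this duality and a theorem on PA.
Our proof uses none of these tools except the collision calculation.
It involves no optimization over decoders or purifications, and no fidelity.
An explicit phase decoder is also analyzed in ref.~\cite{Matsuura}, with the different goal of universal decoding; its source coding bound is for i.i.d.\ states and has polynomial prefactors.

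The second remark concerns the origin of our ingredients.
Lemma~\ref{lmm:decoder} is Holevo's lemma (section~II of ref.~\cite{Holevo}) in a slightly sharper form, and our proof is his, with Jensen's inequality in place of a tangent line; see ref.~\cite{LeeLami} for recent bounds of this kind.
Eve's measurement is the pretty good measurement \cite{HW94}, whose relevance to PA and to the collision entropy is known from refs.~\cite{KT08,BCHLW08}.
The average over hash functions is the usual one from the proof of the LHL \cite{RennerPhD}.
The identity of lemma~\ref{lmm:overlap}, when summed over all $y$, reduces to a known uncertainty equality between R\'enyi entropies of orders $1/2$ and $2$ \cite{Renes18}.
Our contribution is to use this identity term by term in Holevo's bound.
We have not found this argument in the literature.

\section{Review of Phase Error Correction}
\label{sec:review}

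\subsection{Notation}
Arithmetic on bit strings is modulo 2.
Alice's $n$-qubit space ${\cal H}_A$ has the bit basis $\ket{a}$ and the phase basis
$\ket{\widetilde{x}}=2^{-n/2}\sum_a(-1)^{x\cdot a}\ket{a}$.
The Pauli operators act as $Z^e\ket{\widetilde{x}}=\ket{\widetilde{x+e}}$ and $X^u\ket{\widetilde{x}}=(-1)^{u\cdot x}\ket{\widetilde{x}}$.
Negative powers of a positive semi-definite operator are taken on its support.
Hilbert spaces are finite dimensional, except in section~\ref{sec:infinite}.

\subsection{Initial state and hash functions}
Alice and Eve share a nonzero sub-normalized classical-quantum (cq) state
\begin{equation}
\rho_{AE}=\sum_{a\in\{0,1\}^n}\ket{a}\bra{a}_A\otimes\rho_E^a .
\label{eq:cq}
\end{equation}
Its conditional min-entropy $H_{\min}=H_{\min}(\rho_{AE}|E)$ is the supremum of those $\mu$ for which some normalized state $\sigma_E$ satisfies
\begin{equation}
\rho_E^a\le 2^{-\mu}\sigma_E\quad\text{for all }a .
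\label{eq:hmin}
\end{equation}
A random function $G:\{0,1\}^n\to\{0,1\}^m$ is {\it universal}$_2$ if
\begin{equation}
\Pr(G(a)=G(b))\le 2^{-m}\quad\text{for all }a\ne b .
\label{eq:universal}
\end{equation}
We write ${\mathbb E}$ for the average over $G$.

All hash functions $g$ in this paper are linear.
Each defines the code $C^g:=(\ker g)^\perp$, spanned by the rows of $g$, so that $|C^g|\le2^m$.
Let $h$ be a check matrix of $C^g$, i.e., $\ker h=C^g$, and let $h_j$ be its rows.

\subsection{Algorithm and failure probability}
The following scheme is the one considered in ref.~\cite{T20}.

\begin{oframed}
\noindent\underline{{\bf PEC scheme for hash function} $g$}

\medskip
\noindent{\bf Initial state:} Any purification $\ket{\Psi}_{AA'E}$ of $\rho_{AE}$, with the ancilla ${\cal H}_{A'}$ held by Alice.

\medskip
\noindent{\bf Algorithm:}
\begin{enumerate}
\item {\bf Syndrome measurement}: Measure all $X^{h_j}$ in ${\cal H}_A$.
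Outcome $s$ has the projector $P_s=\sum_{x:\,hx=s}\ket{\widetilde{x}}\bra{\widetilde{x}}$.
\item {\bf Ancilla measurement}: Measure ${\cal H}_{A'}$ with a POVM $\{\Lambda^{g,s}_e\,|\,e\in\{0,1\}^n\}$.
\item {\bf Phase flip}: On outcome $e$, apply $Z^e$ in ${\cal H}_A$.
\end{enumerate}
--- The resulting state is called $\rho^{{\rm pec},g}$.
\end{oframed}

Alice aims to reach $\ket{\widetilde{0}}_A$, so the failure probability is\footnote{Ref.~\cite{T20} writes $1$ in place of $\Tr\rho_{AE}$, but its proof takes the failure probability to scale linearly with the state, as in (\ref{eq:pph}). The two expressions agree for normalized states. For sub-normalized states (\ref{eq:pph}) is the required reading, since otherwise the bound would fail as $\rho_{AE}\to0$.}
\begin{equation}
P^{\rm ph}(g):=\Tr\rho_{AE}-\bra{\widetilde{0}}\rho^{{\rm pec},g}_A\ket{\widetilde{0}} .
\label{eq:pph}
\end{equation}

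\section{Coding theorem from pairwise overlaps}
\label{sec:main}

\begin{Thm}[Coding theorem of PEC]
\label{thm:main}
In the scheme above, let $G$ be linear and universal$_2$.
Put $t:=\Tr\rho_{AE}$ and $\eta:=(2^m-1)2^{-H_{\min}}$.
Then the ancilla measurements can be chosen so that
\begin{equation}
{\mathbb E}\,P^{\rm ph}(G)\le\frac{t\eta}{t+\eta}\le 2^{m-H_{\min}(\rho_{AE}|E)} .
\label{eq:main}
\end{equation}
\end{Thm}

The outer inequality is theorem~1 of ref.~\cite{T20}.
All three expressions in (\ref{eq:main}) scale linearly with $\rho_{AE}$, so we take $t=1$ for the rest of this section.

\subsection{Two lemmas}
The first lemma provides the decoder.

\begin{Lmm}[Holevo's decoder; cf.\ ref.~\cite{Holevo}]
\label{lmm:decoder}
For any finite family of normalized states $\{\tau_x\}_{x\in D}$, let $S:=\sum_{y\in D}\sqrt{\tau_y}$ and $\Lambda_x:=S^{-1/2}\sqrt{\tau_x}\,S^{-1/2}$.
Then $\sum_x\Lambda_x\le\II$, and for each $x\in D$,
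\begin{equation}
\Tr(\tau_x\Lambda_x)\ge\Bigl(\sum_{y\in D}\Tr\sqrt{\tau_x}\sqrt{\tau_y}\Bigr)^{-1}.
\label{eq:decoder}
\end{equation}
\end{Lmm}

We will apply it to the ancilla states conditioned on the phase,
\begin{equation}
\tau_x:=2^n\bra{\widetilde{x}}_A\Tr_E\bigl(\ket{\Psi}\bra{\Psi}\bigr)\ket{\widetilde{x}}_A .
\label{eq:tau}
\end{equation}
To describe their overlaps, let $\rho_E=\sum_a\rho_E^a$ and
\begin{equation}
\Gamma_b:=\rho_E^{-1/2}\rho_E^b\,\rho_E^{-1/2},\qquad p(a,b):=\Tr(\rho_E^a\Gamma_b).
\label{eq:p}
\end{equation}
The operators $\Gamma_b$ are positive semi-definite and sum to the support projector of $\rho_E$.
Hence $p$ is a probability distribution, that of Alice's string $a$ and of Eve's guess $b$ when she measures $\{\Gamma_b\}$.

\begin{Lmm}[Overlaps as Fourier coefficients]
\label{lmm:overlap}
The operators $\tau_x$ of (\ref{eq:tau}) are normalized states, and
\begin{equation}
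\Tr\sqrt{\tau_x}\sqrt{\tau_y}=\sum_{a,b}(-1)^{(x+y)\cdot(a+b)}\,p(a,b).
\label{eq:overlap}
\end{equation}
\end{Lmm}

We first deduce the theorem, and then prove the lemmas.

\subsection{Proof of theorem \ref{thm:main}}

\subsubsection{Fixed hash function}
Since $\bra{\widetilde{0}}Z^eP_s$ equals $\bra{\widetilde{e}}$ if $he=s$ and vanishes otherwise,
\begin{equation}
1-P^{\rm ph}(g)=2^{-n}\sum_x\Tr\bigl(\tau_x\Lambda_x^{g,hx}\bigr).
\label{eq:success}
\end{equation}
On syndrome $s$, let Alice use the decoder of lemma~\ref{lmm:decoder} for the coset $D=\{x\,|\,hx=s\}$ of $C^g$.
The remainder $\II-\sum_x\Lambda_x$ is added to an arbitrary outcome, which cannot decrease (\ref{eq:success}).

The sum $\sum_{c\in C^g}(-1)^{c\cdot(a+b)}$ equals $|C^g|$ if $g(a)=g(b)$, and zero otherwise.
Thus lemma~\ref{lmm:overlap} gives, for every $x$,
\begin{equation}
\sum_{y\in x+C^g}\Tr\sqrt{\tau_x}\sqrt{\tau_y}=|C^g|\,q(g),
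\label{eq:coset}
\end{equation}
where $q(g):=\sum_{a,b:\,g(a)=g(b)}p(a,b)$ is the probability that Eve's guess yields the right key.
From (\ref{eq:decoder}), (\ref{eq:success}) and (\ref{eq:coset}),
\begin{equation}
1-P^{\rm ph}(g)\ge\frac{1}{|C^g|\,q(g)}\ge\frac1{2^m q(g)} .
\label{eq:fixed}
\end{equation}

\subsubsection{Random hash function}
Let $q_0:=\sum_a p(a,a)$.
Whenever (\ref{eq:hmin}) holds, $q_0\le2^{-\mu}\sum_a\Tr(\sigma_E\Gamma_a)\le2^{-\mu}$.
Hence $q_0\le2^{-H_{\min}}$.
As $p$ does not depend on $g$, condition (\ref{eq:universal}) gives
\begin{equation}
2^m\,{\mathbb E}\,q(G)\le 2^mq_0+(1-q_0)\le1+\eta .
\label{eq:average}
\end{equation}
Averaging (\ref{eq:fixed}) and using the convexity of $u\mapsto1/u$, we obtain $1-{\mathbb E}\,P^{\rm ph}(G)\ge1/(1+\eta)$.
This proves (\ref{eq:main}).\qed

\subsection{Proof of lemma \ref{lmm:decoder}}
The operators $\Lambda_x$ sum to the support projector of $S$.
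Fix $x$ and take a spectral decomposition $\sqrt{\tau_x}=\sum_i\lambda_i\ket{v_i}\bra{v_i}$ with $\lambda_i>0$.
Each $\ket{v_i}$ lies in the support of $S$, since $S\ge\sqrt{\tau_x}$.
We have
\begin{align}
\bra{v_i}\Lambda_x\ket{v_i}
&=\bigl\|\tau_x^{1/4}S^{-1/2}\ket{v_i}\bigr\|^2\nonumber\\
&\ge\lambda_i\bra{v_i}S^{-1/2}\ket{v_i}^2
\ge\frac{\lambda_i}{\bra{v_i}S\ket{v_i}} .
\label{eq:eigen}
\end{align}
The first inequality keeps only the component along $\ket{v_i}$.
The second is Jensen's inequality for $u\mapsto u^{-1/2}$, applied in an eigenbasis of $S$.
Since $\sum_i\lambda_i^2=1$, the convexity of $u\mapsto1/u$ now gives
\begin{align}
\Tr(\tau_x\Lambda_x)&\ge\sum_i\lambda_i^2\,\frac{\lambda_i}{\bra{v_i}S\ket{v_i}}\nonumber\\
&\ge\frac1{\sum_i\lambda_i\bra{v_i}S\ket{v_i}}=\frac1{\Tr(\sqrt{\tau_x}\,S)},
\end{align}
which is (\ref{eq:decoder}).\qed

\subsection{Proof of lemma \ref{lmm:overlap}}
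Fix orthonormal bases of ${\cal H}_{A'}$ and ${\cal H}_E$, and define matrices $V_a$ by
\begin{equation}
\ket{\Psi}=\sum_{a,i,j}(V_a)_{ij}\ket{a}_A\ket{i}_{A'}\ket{j}_E .
\end{equation}
Then $\bra{a}\rho_{AE}\ket{b}=(V_b^\dagger V_a)^T$.
So (\ref{eq:cq}) says that $V_b^\dagger V_a=\delta_{ab}\,r_a$, where $r_a:=(\rho_E^a)^T$.
For $W_x:=\sum_a(-1)^{x\cdot a}V_a$ we therefore have
\begin{equation}
\tau_x=W_xW_x^\dagger,\qquad W_x^\dagger W_y=\sum_a(-1)^{(x+y)\cdot a}\,r_a .
\label{eq:gram}
\end{equation}
In particular $W_x^\dagger W_x=\rho_E^T=:r$ for all $x$, and $\Tr\tau_x=1$.
The operator $W_xr^{-1/2}W_x^\dagger$ is positive semi-definite and its square is $W_xW_x^\dagger$, so it equals $\sqrt{\tau_x}$.
Hence
\begin{align}
&\Tr\sqrt{\tau_x}\sqrt{\tau_y}
=\Tr\bigl(W_x^\dagger W_y\,r^{-1/2}\,W_y^\dagger W_x\,r^{-1/2}\bigr)\nonumber\\
&\quad=\sum_{a,b}(-1)^{(x+y)\cdot(a+b)}\Tr\bigl(r_a\,r^{-1/2}\,r_b\,r^{-1/2}\bigr).
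\label{eq:expand}
\end{align}
By transposition, the last trace equals $p(a,b)$.\qed

\subsection{Generalizations}
The proof of theorem~\ref{thm:main} is now complete.
We note two extensions that need no new idea.

\subsubsection{Other hash functions}
The same argument covers the two further classes of linear hash functions treated in ref.~\cite{T22}.
Let $\beta(c):=\Tr\sqrt{\tau_0}\sqrt{\tau_c}\ge0$.
By (\ref{eq:coset}), (\ref{eq:fixed}) and $1-1/u\le u-1$,
\begin{equation}
P^{\rm ph}(g)\le\sum_{c\in C^g\setminus\{0\}}\beta(c)\le2^mq(g)-1 .
\label{eq:linear}
\end{equation}
If $G$ is almost universal$_2$, i.e., if (\ref{eq:universal}) holds with $\delta2^{-m}$ in place of $2^{-m}$, averaging the last expression gives
${\mathbb E}\,P^{\rm ph}(G)\le\delta-1+2^{m-H_{\min}}$.
If $G$ is almost dual universal$_2$ \cite{TH13}, i.e., if $\Pr(c\in C^G)\le\delta2^{m-n}$ for all $c\ne0$, we average the middle expression instead.
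Since $\sum_{c\in\{0,1\}^n}\beta(c)=2^nq_0$ by (\ref{eq:overlap}), this gives
${\mathbb E}\,P^{\rm ph}(G)\le\delta\,2^{m-H_{\min}}$.

\subsubsection{Infinite dimensions}
\label{sec:infinite}
Theorem~\ref{thm:main} also holds when ${\cal H}_{A'}$ and ${\cal H}_E$ are separable.
Since $\sqrt{\tau_x}\le S$ and $V_a^\dagger V_a\le r$, the products $K_x=\tau_x^{1/4}S^{-1/2}$ and $J_a=V_ar^{-1/2}$ extend to contractions that vanish on $\ker S$ and $\ker r$, respectively.
Define $\Lambda_x:=K_x^\dagger K_x$ and $\Gamma_a:=(J_a^\dagger J_a)^T$.
The relation $S^{1/2}K_x^\dagger=\tau_x^{1/4}$ shows that $\ket{v_i}$ is in the domain of $S^{-1/2}$, with $K_x^\dagger\ket{v_i}=\lambda_i^{1/2}S^{-1/2}\ket{v_i}$, so (\ref{eq:eigen}) remains valid.
In the proof of lemma~\ref{lmm:overlap}, read $W_xr^{-1/2}$ as $\sum_a(-1)^{x\cdot a}J_a$, and $r_ar^{-1/2}$ as the Hilbert-Schmidt operator $r^{1/2}J_a^\dagger J_a$.
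All other steps are unchanged.

\section{Application to the security proof of QKD}
\label{sec:application}

Ref.~\cite{T20} converts security proofs by rewriting a QKD protocol as a virtual one, and then applying one entropy estimate for each direction of the conversion.
The rewriting does not depend on how theorem~\ref{thm:main} is proved, and we do not repeat it.
For completeness we record the two estimates, in their non-smoothed form.
Both are known, and neither was used above.

\subsection{From the LHL-based approach to the PEC-based approach}
Let $\rho^g_{KE}$ be the joint state of the key $k=g(a)$ and Eve's system, and let $d_1(g):=\|\rho^g_{KE}-2^{-m}\II_K\otimes\rho_E\|_1$.
For surjective $g$ one has the standard bound \cite{HT12,T20}
\begin{equation}
d_1(g)\le2\sqrt{2P^{\rm ph}(g)} ,
\label{eq:d1}
\end{equation}
proved in appendix~\ref{app:d1}.
Theorem~\ref{thm:main} and the concavity of the square root then give the LHL up to three bits of key.

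\begin{Crl}[LHL-like bound \cite{T20}]
If $G$ is linear, surjective and universal$_2$, then
\begin{equation}
{\mathbb E}\,d_1(G)\le2^{\frac12[m-H_{\min}(\rho_{AE}|E)+3]} .
\end{equation}
\end{Crl}

\subsection{From the PEC-based approach to the LHL-based approach}
In this direction, a bound on the R\'enyi entropy of order $1/2$ of the phase is turned into a bound on the min-entropy.
The estimate needed is a special case of the uncertainty relation of ref.~\cite{TR11}.

\begin{Lmm}
\label{lmm:reverse}
Let $\ket{\Phi}_{AA'E}=\sum_x\ket{\widetilde{x}}_A\ket{\phi_x}_{A'E}$ be nonzero and sub-normalized.
Let $\rho_{AE}$ be obtained from it by measuring ${\cal H}_A$ in the bit basis and discarding ${\cal H}_{A'}$.
Then, with $H_{1/2}:=2\log_2\sum_x\|\phi_x\|$,
\begin{equation}
H_{\min}(\rho_{AE}|E)\ge n-H_{1/2} .
\end{equation}
\end{Lmm}
A direct proof is given in appendix~\ref{app:reverse}.

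\section{Conclusion}
We have proved the coding theorem of ref.~\cite{T20} for linear universal$_2$ hash functions, with an explicit decoder and a slightly better bound.
The link between PEC and PA is inequality (\ref{eq:fixed}), which holds for every linear hash function and every normalized initial state.
It says that Alice can correct the phase whenever Eve's pretty good measurement guesses the key with probability close to the blind value $2^{-m}$, in the sense that their ratio is close to one.

\appendices

\section{Proof of inequality (\ref{eq:d1})}
\label{app:d1}
The left side scales as $t$ and the right side as $\sqrt t\ge t$, so we may take $t=1$.
Let $\omega:=\rho_{AE}^{{\rm pec},g}$ and $Q:=\ket{\widetilde{0}}\bra{\widetilde{0}}_A$, and note that $\omega_E=\rho_E$.
The key is the outcome of measuring the operators $Z^{g_i}$, where $g_i$ are the rows of $g$.
These commute with every step of the PEC scheme, because $g_i\cdot h_j=0$.
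Hence this measurement maps $\omega$ to $\rho^g_{KE}$.
As $g$ is surjective, it maps $Q\otimes\rho_E$ to $2^{-m}\II_K\otimes\rho_E$.
Thus $d_1(g)\le\|\omega-Q\otimes\rho_E\|_1$.

The fidelity $F(\omega,\nu)=\Tr(\sqrt\omega\,\nu\sqrt\omega)^{1/2}$ is monotone in $\nu$, and $Q\otimes\rho_E\ge Q\omega Q$.
Therefore
\begin{equation}
F(\omega,Q\otimes\rho_E)\ge\Tr(\sqrt\omega\,Q\sqrt\omega)=1-P^{\rm ph}(g).
\end{equation}
The inequality $\|\omega-\nu\|_1\le2\sqrt{1-F(\omega,\nu)^2}$ for normalized states \cite{FvdG} now gives (\ref{eq:d1}).

\section{Proof of lemma \ref{lmm:reverse}}
\label{app:reverse}
We use the familiar comparison of a superposition with a mixture (cf.\ refs.~\cite{RennerPhD,BF10}).
Put $N:=\sum_x\|\phi_x\|$, and define the normalized state
\begin{equation}
\sigma_{A'E}:=\frac1N\sum_{x:\,\phi_x\ne0}\frac{\ket{\phi_x}\bra{\phi_x}}{\|\phi_x\|} .
\end{equation}
Outcome $a$ leaves the vector $\ket{\psi_a}=2^{-n/2}\sum_x(-1)^{a\cdot x}\ket{\phi_x}$.
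For any vector $\ket{w}$, the Cauchy-Schwarz inequality gives
\begin{equation}
|\langle w|\psi_a\rangle|^2\le2^{-n}N^2\bra{w}\sigma_{A'E}\ket{w}.
\end{equation}
Thus $\ket{\psi_a}\bra{\psi_a}\le2^{-n}N^2\sigma_{A'E}$.
Tracing out ${\cal H}_{A'}$ yields (\ref{eq:hmin}) with $\mu=n-H_{1/2}$.

\end{document}
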